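\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\minrank}{\mathsf{minrank}}

\begin{document}

\title{A Short Proof that Linear Index Codes are Optimal for Five or Fewer One-Bit Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-error unicast index coding with binary codewords, in which every receiver requests a single one-bit message. Ong (ISIT 2014) showed that linear codes are optimal in this setup when there are at most five receivers. His proof combines a structure theorem for directed graphs, a classification of five-vertex graphs, and the chromatic numbers of two 32-vertex graphs. We prove the same theorem with none of these ingredients, by turning an optimal code directly into a linear code of the same length. The hardest step is an application of the pigeonhole principle: eight vectors form 28 pairs, and only 26 values are available for their sums.
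\end{abstract}

\section{Introduction}

In index coding, one broadcast must serve several receivers that hold different side information. Non-linear codes can be shorter than all linear ones, but Ong~\cite{ong14} proved that this never happens when at most five receivers each request their own one-bit message and the codewords are binary. We give a short, self-contained proof of this result.

\subsection{Unicast Index Coding and Side-Information Graph}

An instance is specified by its \textit{side-information graph}, a loopless directed graph $G$ with vertex set $V(G)=\{1,\dotsc,n\}$, $n\geq 1$. The sender holds a vector $x=(x_1,\dotsc,x_n)\in\F^n$. Receiver $i$ requests $x_i$, and knows $x_j$ for every $j$ in the out-neighborhood $N(i)$ of vertex $i$.

A map $\epsilon:\F^n\to\F^\ell$ is an \textit{index code} of length $\ell$ if every receiver can determine its requested bit from $\epsilon(x)$ and the bits it knows. That is, for all $i$ and all $x,y\in\F^n$,
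\begin{equation}\label{eq:decode}
\left.\begin{aligned}
&\epsilon(x)=\epsilon(y)\\
&x_j=y_j \text{ for all } j\in N(i)
\end{aligned}\right\}
\;\Longrightarrow\; x_i=y_i .
\end{equation}
The code is \textit{linear} if $\epsilon$ is a linear map over $\F$. We write $\ell^*(G)$ for the least length of an index code, linear or not.

All additions of bits and vectors are over $\F$. We denote the $i$th unit vector by $e_i$, and for $A\subseteq\F^n$ we set $A+A\triangleq\{a+b: a,b\in A\}$.

\subsection{Existing Results}

A binary $n\times n$ matrix $M$ \textit{fits} $G$ if, for every $i$, we have $M_{ii}=1$ and $M_{ij}=0$ for all $j\notin N(i)\cup\{i\}$. The least rank over $\F$ of such a matrix is denoted by $\minrank(G)$. The following standard fact is due to Bar-Yossef et al.~\cite{baryossef11}; we recall its proof for completeness.

\begin{lemma}\label{lem:minrank}
The shortest linear index code for $G$ has length $\minrank(G)$.
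\end{lemma}

\begin{IEEEproof}
If $M$ fits $G$ and has rank $r$, then some $r$ coordinates of $Mx$ determine all the others. Send these. Receiver $i$ obtains $(Mx)_i$, which is $x_i$ plus bits that it knows.

Conversely, let $x\mapsto Lx$ be an index code of length $\ell$. By \eqref{eq:decode} with $y=0$, the linear form $x_i$ vanishes wherever the coordinates of $Lx$ and the forms $x_j$, $j\in N(i)$, all vanish. It is therefore a linear combination of them. So the row space of $L$ contains a vector that is $1$ at $i$ and $0$ outside $N(i)\cup\{i\}$. These $n$ vectors form a matrix of rank at most $\ell$ that fits $G$.
\end{IEEEproof}

Thus $\ell^*(G)\leq\minrank(G)$. Lubetzky and Stav~\cite{lubetzky09} showed that the inequality can be strict.

Ong's proof of equality for $n\leq 5$~\cite{ong14} has three parts:
\begin{enumerate}
\item Graphs that become acyclic after deleting at most two vertices are handled by a separate paper~\cite{ong14netcod}, which analyzes how their cycles can intersect.
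\item The remaining graphs are classified by their bidirectional arcs, and codes are exhibited case by case.
\item For two exceptional graphs, the lower bound is obtained by calculating the chromatic number of a 32-vertex \textit{confusion graph}, which joins two message vectors whenever \eqref{eq:decode} forbids them to share a codeword.
\end{enumerate}
The journal version~\cite{ong17} also treats larger alphabets, and its proof for binary codes has the same three parts. We know of no simpler earlier proof. Arbabjolfaei et al.~\cite{arbabjolfaei13} found the capacity region for up to five receivers, but their result concerns arbitrarily long messages.

\subsection{Our Contributions}

We give a new proof of the main theorem of~\cite{ong14}:

\begin{theorem}[Ong]\label{theorem:main}
Every side-information graph $G$ with $|V(G)|\leq 5$ satisfies
\begin{equation*}
\ell^*(G)=\minrank(G).
\end{equation*}
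\end{theorem}

The earlier proof evaluates $\ell^*(G)$ for every $G$. Ours makes no case distinction on the arcs of $G$. A one-bit code is automatically a parity check, up to a constant. For a longer code, we take a large set $A$ of message vectors that share a codeword, find a subspace inside $A+A$, and use it as the kernel of a linear code.

The tools are elementary, and have appeared in other contexts. Alon et al.~\cite{alon08} used the fact that the confusion graph is a Cayley graph of $\F^n$, and Dau et al.~\cite[Cor.~3.10]{dau13} characterized linear index codes by the vectors that their kernels must avoid. Lemma~\ref{lem:kernel} below combines these two observations. Our case $k=2$ is the known argument that a triangle in a Cayley graph of $\F^n$ extends to a four-clique; see \cite[Sec.~3.1]{mancinska}. Counting pairwise sums is the usual way to bound a Sidon set, and it is known that any eight points of $\F^5$ include four with sum zero; see~\cite{crager}. Our contribution is to derive Theorem~\ref{theorem:main} from these ideas. We prove everything that we use.

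\section{Proof of Theorem~\ref{theorem:main}}

\subsection{A Useful Lemma}

\begin{lemma}\label{lem:kernel}
Suppose that an index code $\epsilon$ for $G$ is constant on a set $A\subseteq\F^n$, and that $A+A$ contains a $k$-dimensional subspace $U$. Then $G$ has a linear index code of length $n-k$.
\end{lemma}

\begin{IEEEproof}
Let $L:\F^n\to\F^{n-k}$ be a linear map with kernel $U$. We verify \eqref{eq:decode} for $L$. Suppose that $Lx=Ly$, and that $x$ and $y$ agree on $N(i)$. Then $x+y\in U$, so $x+y=a+b$ for some $a,b\in A$. Hence $a$ and $b$ agree in exactly the same coordinates as $x$ and $y$ do. In particular they agree on $N(i)$. As $\epsilon(a)=\epsilon(b)$, condition \eqref{eq:decode} for $\epsilon$ gives $a_i=b_i$, and so $x_i=y_i$.
\end{IEEEproof}

\subsection{Making an Optimal Code Linear}

Let $n\leq 5$, and let $\epsilon$ be an index code of length $\ell=\ell^*(G)$. By Lemma~\ref{lem:minrank}, it suffices to find a linear index code of length $\ell$.

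Since $i\notin N(i)$, condition \eqref{eq:decode} says that flipping one message bit always changes the codeword:
\begin{equation}\label{eq:flip}
\epsilon(x+e_i)\neq\epsilon(x)\quad\text{for all $x$ and $i$.}
\end{equation}
In particular $\ell\geq 1$. Also $\ell\leq n$, as $x$ can be sent uncoded.

If $\ell=1$, then \eqref{eq:flip} reads $\epsilon(x+e_i)=\epsilon(x)+1$. Therefore $\epsilon(x)+\epsilon(0)=x_1+\dotsb+x_n$, and this is a linear index code of length one.

Now let $\ell\geq 2$, and set $k\triangleq n-\ell\in\{0,1,2,3\}$. There are $2^n$ message vectors and at most $2^\ell$ codewords, so $\epsilon$ is constant on some set $A$ of $2^k$ vectors. By Lemma~\ref{lem:kernel}, we only need a $k$-dimensional subspace of $A+A$. For $k=0,1,2$, we take, respectively,
\begin{equation*}
\{0\},\qquad \{0,\,a+b\},\qquad \{0,\,a+b,\,a+c,\,b+c\},
\end{equation*}
where the letters denote distinct elements of $A$.

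If $k=3$, then $n=5$ and $|A|=8$, and by \eqref{eq:flip} no unit vector lies in $A+A$. The following proposition, proved in Section~\ref{sec:3}, therefore finishes the proof of Theorem~\ref{theorem:main}.

\begin{proposition}\label{proposition}
If $A\subseteq\F^5$ has eight elements and $A+A$ contains no unit vector, then $A+A$ contains a three-dimensional subspace.
\end{proposition}

\section{Proof of Proposition~\ref{proposition}: Eight Vectors Give a Three-Dimensional Subspace}\label{sec:3}

The set $A$ has $\binom{8}{2}=28$ two-element subsets. The sum of each is neither zero nor a unit vector, which leaves $32-1-5=26$ possible values. So two different pairs $\{a,b\}$ and $\{c,d\}$ satisfy
\begin{equation*}
a+b=c+d .
\end{equation*}
These pairs are disjoint, since two pairs with the same sum and a common element coincide.

Pick a fifth element $p\in A$. The seven non-trivial linear combinations of $a+b$, $a+c$, and $a+p$ are
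\begin{gather*}
a+b,\quad a+c,\quad a+p,\quad b+c,\quad b+p,\quad c+p,\\
\text{and}\quad a+b+c+p=d+p .
\end{gather*}
Each is the sum of two distinct elements of $A$, so each is non-zero and lies in $A+A$. Together with $0=a+a$, they form a three-dimensional subspace of $A+A$. \hfill$\blacksquare$

\begin{remark}
The proof of Lemma~\ref{lem:kernel} treats one request at a time, and \eqref{eq:flip} needs only that each message be requested by some receiver that does not know it. Under this assumption, the same argument shows that linear codes are optimal among binary codes for at most five one-bit messages and any number of receivers, even when their requests overlap.
\end{remark}

\begin{remark}
The argument compares $\ell^*(G)$ with $\minrank(G)$ without evaluating either. It does not list the graphs that attain each codelength, as~\cite{ong14} does, and it does not address the larger alphabets studied in~\cite{ong17}.
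\end{remark}

\end{document}
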